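# How Much Does the KL Ball Help? Sharp Robustness Certificates for Statistically Robust WDRO

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistically robust Wasserstein distributionally robust optimization (SR-WDRO) enlarges a Wasserstein ball of order $p$ by a Kullback–Leibler (KL) ball of budget $\gamma$. Liu et al. (2025) proved that its training loss at radius $\varepsilon+\sigma$ bounds the adversarial test loss at radius $\varepsilon$, for all losses at once, given about $\gamma^{-1}\sigma^{-pd}\log(1/\sigma)$ samples in dimension $d$. We determine the true sample complexity of this certificate for $d\ge7$, up to constant factors and uniformly in $\gamma\in[0,1]$. It is
$$\sigma^{-k}\quad(p=1),\qquad\qquad \sigma^{-k}\Big(1+\frac{\sqrt\sigma}{\sigma+\sqrt\gamma}\Big)\quad(p>1),$$
where $k=(d-1)/2$ for $\ell_2$ attacks and $k=d-1$ for $\ell_\infty$ attacks. For $p>1$, the KL ball therefore saves a factor of order $\sigma^{-1/2}$ over ordinary WDRO and no more. The saving begins at $\gamma\asymp\sigma^2$ and is complete at $\gamma\asymp\sigma$. For $p=1$ it saves at most a constant factor. The same thresholds hold against all Wasserstein shifts of order $q>p$, and a different law appears at $q=p$.

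## 1 Introduction

A model trained against an adversary can be much less robust on new data than on its training set. SR-WDRO (Liu et al., 2025) addresses this by letting the training adversary first move the empirical distribution $D_n$ and then reweight it:
$$\mathcal L_{\rho,\gamma}(L,D_n)=\sup_{D'\in\mathcal U_{\rho,\gamma}(D_n)}\mathbb E_{D'}L,\qquad
\mathcal U_{\rho,\gamma}(D_n)=\{D':\exists Q,\ W_p(D_n,Q)\le\rho,\ \mathrm{KL}(Q,D')\le\gamma\}.$$
Ordinary WDRO is the case $\gamma=0$. The main guarantee for the method (Theorem 5 of that paper) is the robustness certificate
$$\mathbb E_{z\sim D}\max_{\|z'-z\|\le\varepsilon}L(z')\le\mathcal L_{\varepsilon+\sigma,\gamma}(L,D_n)\quad\text{for every loss }L. \tag{1}$$
Its failure probability is at most $e^{-\gamma n}(4/\delta)^{m(\mathcal Z,\delta)}$, where $\delta\asymp\sigma^p$ and $m(\mathcal Z,\delta)$ is a covering number of the sample space.

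This bound is vacuous at $\gamma=0$, which suggests that the KL ball is what makes (1) true. However, WDRO also satisfies (1) for large $n$, because $W_p(D_n,D)\to0$. To learn what the KL ball contributes, one needs upper and lower bounds that match at every value of $\gamma$.

We prove such bounds. Our contributions are as follows.

- We find the sample complexity of (1) for every finite $p$, every $\gamma\in[0,1]$ and every $\ell_r$ norm, with no logarithmic gap.
- We obtain a polynomial separation between SR-WDRO and WDRO for every $p>1$. We show that there is none for $p=1$, the order used in the algorithm of Liu et al. (2025).
- We extend (1), at no cost in the rate, to all test shifts in a $W_q$ ball with $q>p$. We also treat the boundary case $q=p$.

## 2 Related Works

**Transport combined with KL divergence.** Liu, Van Parys and Lam (2023) studied KL balls smoothed by a Wasserstein or Lévy–Prokhorov distance. They showed that these are asymptotically the least conservative sets with a prescribed failure exponent. Bennouna et al. (2023) gave adversarial certificates for the Lévy–Prokhorov version, and Liu et al. (2025) did so for $W_p$. These analyses rest on large deviations, whereas we ask at which sample size the certificate starts to hold. Bounds for loss classes of limited complexity, such as those of Azizian et al. (2023) and Birrell and Shen (2026), answer a different question. So does learning with tolerance (Ashtiani et al., 2023), which uses a gap between two radii for classes of finite VC dimension.

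**Empirical optimal transport.** The strongest earlier route to (1) that we know is indirect. Chizat et al. (2020) and Manole and Niles-Weed (2024) proved that the empirical transport cost for $\|\cdot\|_r^p$ converges at rate $n^{-\min(2,p,r)/d}$. Their entropy bounds are uniform over dual potentials. Applied with order $\max(p,2)$, they give (1) with $\sigma^{-d/2}$ samples for $\ell_2$, and the entropy of Lipschitz functions gives $\sigma^{-d}$ for $\ell_\infty$. These bounds take no advantage of $\gamma$. Hundrieser et al. (2024) showed that empirical transport adapts to the lower-dimensional marginal. We reduce to a hyperplane in a similar spirit, although both of our marginals may have full dimension. Our lower bounds start from the translation example of Manole and Niles-Weed and the volume argument of Dudley (1969).

## 3 Preliminaries

**Notations.** The sample space $\mathcal Z\subset\mathbb R^d$ carries a norm $\|\cdot\|$ with closed balls $\mathbb B(x,r)$. We fix $p\in[1,\infty)$, $q\in[p,\infty]$ and $\varepsilon>0$. The measure $D_n$ is the empirical distribution of $n$ independent samples from $D$. We write $\mu f=\int f\,d\mu$ and $\mathrm{KL}(Q,P)=\int\log(dQ/dP)\,dQ$, which is infinite unless $Q\ll P$.

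Positive constants $c,C,\sigma_0$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on $d,p,q,\varepsilon,\mathcal Z$ and the norm. They never depend on $\sigma,\gamma,n$ or $D$.

**Assumption 1 (Geometry).** We have $d\ge7$. The set $\mathcal Z$ is compact and convex and contains a ball of radius greater than $\varepsilon/2$. For some $\alpha\in[1,2]$:

(i) $\|h+v\|+\|h-v\|\le2+C\|v\|^\alpha$ for all $v$ and all unit vectors $h$.

(ii) There are a unit vector $e$ and a linear hyperplane $\Pi_0$ with $\|e+v\|\ge1+c\|v\|^\alpha$ for all $v\in\Pi_0$ with $\|v\|\le1$.

Every $\ell_r$ norm qualifies, with $\alpha=\min(r,2)$ for $r<\infty$ and $\alpha=1$ for $r=\infty$ (Appendix A.1). Assumption 1 is in force throughout, and we set
$$k=\frac{d-1}{\alpha}\ge3,\qquad \eta=\sigma+\sqrt\gamma .$$

## 4 Sharp certificates for SR-WDRO

Section 4.1 defines the sample complexity. Section 4.2 gives the main theorem, and Section 4.3 treats shifts of the same order as the training ball. All proofs are in the Appendix.

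### 4.1 The certificate and its sample complexity

Let $\mathrm{Cert}_q$ be the event that
$$\sup_{D':\,W_q(D,D')\le\varepsilon}D'L\le\mathcal L_{\varepsilon+\sigma,\gamma}(L,D_n)\quad\text{for every continuous }L:\mathcal Z\to[0,1].$$
For $q=\infty$ this is (1). Smaller values of $q$ give stronger guarantees.

**Definition 2.** Let $N=N(\sigma,\gamma)$, where $0<\sigma\le\sigma_0$ and $0\le\gamma\le1$.

- $N$ samples are *sufficient* if $\mathbb P(\mathrm{Cert}_q)\ge1-e^{-cn\sigma^2}$ for every $n\ge CN$ and every $D$.
- $N$ samples are *necessary* if for every $n\le cN$ some $D$ has $\mathbb P(\mathrm{Cert}_q)\le2e^{-c/\sigma}$.

### 4.2 Certified robustness

**Theorem 3 (Sharp robustness certificate).** Let $1\le p<q\le\infty$. Then $N$ samples are necessary and sufficient, where
$$N=\begin{cases}\sigma^{-k},&p=1,\\[1mm] \sigma^{-k}\big(1+\sqrt\sigma/\eta\big),&p>1.\end{cases}$$

The table compares the resulting sample sizes for (1) with earlier upper bounds.

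| | $\ell_2$ | $\ell_\infty$ |
|---|---|---|
| Liu et al. (2025) | $\gamma^{-1}\sigma^{-pd}\log\frac1\sigma$ | $\gamma^{-1}\sigma^{-pd}\log\frac1\sigma$ |
| From known transport bounds | $\sigma^{-d/2}$ | $\sigma^{-d}$ |
| Sharp: $p>1$, $\gamma\le\sigma^2$ | $\sigma^{-d/2}$ | $\sigma^{-d+1/2}$ |
| Sharp: $p>1$, $\sigma^2\le\gamma\le\sigma$ | $\sigma^{-d/2+1}\gamma^{-1/2}$ | $\sigma^{-d+3/2}\gamma^{-1/2}$ |
| Sharp: $p=1$ or $\gamma\ge\sigma$ | $\sigma^{-(d-1)/2}$ | $\sigma^{-d+1}$ |

The Euclidean entry with $p>1$ and $\gamma=0$ is essentially the known transport rate. In the Euclidean case with $p>1$, a fixed $\gamma>0$ lowers the smallest valid slack from $n^{-2/d}$ to $n^{-2/(d-1)}$, so the KL ball removes exactly one dimension. The factor saved in sample size has the same order for every norm and dimension covered by Assumption 1.

The hard instance explains the formula. Spread the data over a slab of thickness $w$, and let the attack translate it by $\varepsilon e$. Reweighting can shorten the average transport distance by about $w\sqrt\gamma$. The thickest slab for which this saving is $O(\sigma)$ has $w\asymp\sigma/\eta$. The sample must resolve that slab at scale $\sigma^{1/\alpha}$ in its $d-1$ wide directions. If $p>1$, strict convexity of the cost also forces resolution $\sqrt\sigma$ across the slab. The upper bound shows that no distribution and no attack is harder.

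**Remark 4 (Choice of $\gamma$).** A budget $\gamma\asymp\sigma$ already gives the full saving. The formula also gives $N(\sigma,\gamma)\gtrsim N(\sigma+\sqrt\gamma,0)$. Adding $\sqrt\gamma$ to the radius therefore reduces the sample size at least as much as a KL budget $\gamma$ does. The advantage of the KL ball is that it keeps the perturbation radius small.

### 4.3 Shifts of the same order

**Theorem 5 (Certificate for $W_p$ shifts).** Let $q=p$, $m=\max(k,d/p)$ and $\beta=\max(0,k+\frac12-m)$. Then
$$N=\sigma^{-m}\eta^{-\beta}$$
samples are necessary. They are sufficient if $p\le\alpha$ or $p>\alpha d/(d-1)$. In the remaining window, $N\log(1/\sigma)$ samples are sufficient.

For $p\le\alpha$ we have $N=\sigma^{-d/p}$, so no budget $\gamma\le1$ improves on the known rate for $\gamma=0$. For $p>\alpha d/(d-1)$ we have
$$N\asymp\sigma^{-k}(\sigma^2+\gamma)^{-1/4}.$$
The largest saving is again $\sigma^{-1/2}$, but it now requires a budget of constant order.

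**Remark 6.** No certificate with small slack exists for $q<p$. Take $\|x-y\|=r>\varepsilon$, $\lambda=(\varepsilon/r)^q$, $D=(1-\lambda)\delta_x+\lambda\delta_y$ and $D'=\delta_x$. Then $W_q(D,D')=\varepsilon$. Finite KL divergence forces $Q=D'$, and $W_p(D_n,D')\to r\lambda^{1/p}>\varepsilon$.

## 5 Conclusions

We determined how far the sample size in the SR-WDRO robustness certificate can be reduced. The KL ball is worth a factor of order $\sigma^{-1/2}$ when $p>1$, and at most a constant when $p=1$. It does not remove the exponential dependence on dimension.

**Limitations and future works.** The lower bounds concern certificates that hold for all losses and distributions, so they do not rule out gains for a fixed architecture or dataset. We do not track the dependence of the constants on $d$ and $\varepsilon$. We also do not optimize the failure exponent, and for very large $n$ the bound of Liu et al. (2025) can be smaller than ours. Dimensions $d\le6$ and the logarithm in the window of Theorem 5 are not settled here.

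## A Appendix

### A.1 Norms and coverage

Assumption 1(i) with $\alpha=1$ is the triangle inequality. For $\ell_r$ with $1<r<\infty$, it says that the modulus of smoothness has power type $\min(r,2)$, which is classical (Lindenstrauss, 1963).

For (ii) with $r\le2$, take $e=e_1$ and $\Pi_0=\{v_1=0\}$, so that $\|e+v\|_r^r=1+\|v\|_r^r$. For $r>2$, take $e$ proportional to $(1,\dots,1)$ and $\Pi_0=\{\sum_i v_i=0\}$. If $r<\infty$, then
$$\|e+v\|_r\ge d^{1/r-1/2}\|e+v\|_2=(1+d^{2/r-1}\|v\|_2^2)^{1/2}.$$
If $r=\infty$, then $\|e+v\|_\infty\ge1+\max_i v_i\ge1+\|v\|_\infty/d$.

**Lemma 7.** $\mathrm{Cert}_q$ holds if and only if $\mathcal U_{\varepsilon+\sigma,\gamma}(D_n)$ contains every $D'$ with $W_q(D,D')\le\varepsilon$.

*Proof.* The inclusion clearly implies the certificate. For the converse, note that $W_p^p(D_n,\cdot)$ and $\mathrm{KL}(\cdot,\cdot)$ are convex and weakly lower semicontinuous. The ambiguity set is thus a projection of a convex, weakly compact set of pairs $(Q,D')$, so it is itself convex and compact. By the Hahn–Banach theorem, any $D'$ outside it is strictly separated from it by a continuous function. We rescale that function to $[0,1]$. ∎

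Consequently, our upper bounds also cover bounded measurable losses. Strict separation survives uniform approximation, so our lower bounds hold for any uniformly dense class of losses, such as ReLU networks of unrestricted width.

### A.2 Proofs of the lower bounds in Theorems 3 and 5

Let $(X,Y)$ be a random pair with marginals $D,D'$, supported on $\mathcal X,\mathcal Y$. We call bounded Borel functions $\Phi,\Psi$ *potentials* for the pair if
$$\Gamma(x,y):=\|x-y\|^p-\Phi(x)-\Psi(y)$$
is nonnegative on $\mathcal X\times\mathcal Y$ and $\Gamma(X,Y)=0$ almost surely.

**Lemma 8.** Given $c_1,C_1>0$, there are $K,c>0$ with the following property. Suppose that:

- $\mathbb E\|X-Y\|^p=\varepsilon^p$;
- there are potentials with $|\Phi|\le C_1$ and $|\Psi|\le C_1\sigma/\eta$;
- there is $E\subset\mathcal X$ with $D(E)\ge c_1$ and $D'\{y:\Gamma(x,y)<K\sigma\}\le\theta$ for all $x\in E$.

If $n\theta\le c$, then $D'\in\mathcal U_{\varepsilon+\sigma,\gamma}(D_n)$ with probability at most $2e^{-cn\sigma^2}$. This probability is zero if $\Phi$ is constant and $E=\mathcal X$.

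*Proof.* By Hoeffding's inequality, outside an event of the stated probability we have $D_n\Phi\ge D\Phi-\sigma$ and $D_n(E)\ge c_1/2$. Both hold surely if $\Phi$ is constant and $E=\mathcal X$.

Let $\mathrm{KL}(Q,D')\le\gamma$. Then $Q$ is supported on $\mathcal Y$, and Pinsker's inequality gives
$$|Q\Psi-D'\Psi|\le C_1(\sigma/\eta)\sqrt{2\gamma}\le2C_1\sigma.$$
Let $\Omega$ be the union of the sets $\{y:\Gamma(x,y)<K\sigma\}$ over the sample points $x\in E$. Then $D'(\Omega)\le n\theta$. Data processing gives $Q(\Omega)\log(1/(n\theta))\le\gamma+\log2$, so $Q(\Omega)\le c_1/4$ if $c$ is small.

Every coupling of $D_n$ and $Q$ therefore gives mass at least $c_1/4$ to pairs with $\Gamma\ge K\sigma$. Since $D\Phi+D'\Psi=\varepsilon^p$,
$$W_p^p(D_n,Q)\ge\varepsilon^p+(Kc_1/4-1-2C_1)\sigma>(\varepsilon+\sigma)^p$$
for large $K$. ∎

**The slab.** Fix $r_0,r_1>0$, and let $0\le b,w\le r_0/2$. Let $\xi$ be uniform on $\Pi_0\cap\mathbb B(0,r_1)$, let $S$ be independent and uniform on $[0,1]$, and set
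$$X=\xi+bSe,\qquad Y=\xi+(r_0+wS)e.$$

**Lemma 9.** Suppose $b,w>0$ or $b=w=0$. The slab has potentials with $|\Phi|\lesssim1$ and $|\Psi|\lesssim w$ such that, for all $x\in\mathcal X$ and $u>0$,
$$D'\{y:\Gamma(x,y)<u\}\lesssim u^k\min\Big\{1,\sqrt{\frac{u}{(p-1)bw}}\Big\}. \tag{2}$$
The minimum is read as 1 if the denominator vanishes.

*Proof.* Let $\chi(\tau,\tau')=(r_0+w\tau'-b\tau)^p$, whose base lies in $[r_0/2,3r_0/2]$. For $x=v+b\tau e$ and $y=v'+(r_0+w\tau')e$, define
$$\Psi(y)=\int_0^{\tau'}\partial_2\chi(t,t)\,dt,\qquad \Phi(x)=\chi(\tau,\tau)-\int_0^{\tau}\partial_2\chi(t,t)\,dt.$$
These functions have the stated bounds, and $\Gamma(X,Y)=0$.

By convexity, Assumption 1(ii) extends to any bounded set of vectors in $\Pi_0$, with a smaller constant. Hence $\|x-y\|^p\ge\chi(\tau,\tau')+c\|v-v'\|^\alpha$. Moreover $-\partial_1\partial_2\chi\gtrsim(p-1)bw$, so
$$\chi(\tau,\tau')-\Phi(x)-\Psi(y)=\int_\tau^{\tau'}\!\!\int_\tau^t-\partial_1\partial_2\chi(t',t)\,dt'\,dt\gtrsim(p-1)bw(\tau-\tau')^2.$$
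Thus $\Gamma(x,y)<u$ confines $v'$ to a ball of radius $O(u^{1/\alpha})$ in $\Pi_0$, and $\tau'$ to an interval of length $O(\sqrt{u/((p-1)bw)})$. ∎

Translate $\mathcal Z$ so that $\mathbb B(0,\varepsilon/2+4\zeta)\subset\mathcal Z$ for some $\zeta\in(0,\varepsilon/2]$.

**Proof of necessity in Theorem 3.** Take the slab with $r_0=\varepsilon$, $r_1=\zeta$ and $b=w\le\zeta$, translated by $-\varepsilon e/2$. It lies in $\mathcal Z$. Since $Y=X+\varepsilon e$, we have $W_q(D,D')\le\varepsilon$ for every $q$. We apply Lemmas 7–9 with $E=\mathcal X$.

With $b=w=0$, the certificate fails almost surely for $n\le c\sigma^{-k}$. This settles $p=1$. It also lets us assume $n\ge c\sigma^{-k}$ from now on, in both theorems, so that $n\sigma^2\gtrsim1/\sigma$.

For $p>1$, take $b=w=\zeta\sigma/\eta$. Then (2) gives $\theta\lesssim\sigma^k\min\{1,\eta/\sqrt\sigma\}\asymp1/N$. ∎

For the case $q=p$, define
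$$\Lambda_{u,w}(t)=t^{-d/p}(t/u)^k\sqrt{\min(t,w)/u}.$$
Its exponent in $t$ is $k+\frac12-d/p$ for $t\le w$, and $k-d/p$ for $t\ge w$. Evaluating at $t=u,w,1$ shows that, for $u\lesssim w\lesssim1$,
$$\max_{u\le t\le1}\Lambda_{u,w}(t)\asymp u^{-m}(w/u)^\beta. \tag{3}$$
Changing either endpoint by a constant factor changes only the constants.

**Proof of necessity in Theorem 5.** We combine many small slabs with one atom that uses up the remaining transport budget.

Let $t=s^p\in[K\sigma,t_0]$, where $t_0$ is a small constant. Take the slab with $r_0=2$, $r_1=b=1$ and $w=\min\{1,\sigma/(\eta t)\}$. Dilate it by $s$ and multiply its potentials by $t$. They now satisfy $|\Phi|\lesssim t$ and $|\Psi|\lesssim\min(t,\sigma/\eta)$.

Place $\asymp s^{-d}$ translates of it inside $O=\mathbb B((\varepsilon/2+3\zeta)e,\zeta)$, at mutual distances at least $Cs$. For large $C$, points of different copies satisfy $\Gamma\ge t$.

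Let $c_1=1-(\varepsilon/(\varepsilon+\zeta))^p$. With probability $c_1$, draw $(X,Y)$ from a uniformly chosen copy. Otherwise set $(X,Y)=(x_a,y_a)$, where $x_a=-\varepsilon e/2$ and $y_a=x_a+\lambda e$. For small $t_0$, the mean cost is at most $\varepsilon^p$ when $\lambda=\varepsilon$, and at least $\varepsilon^p$ when $\lambda=\varepsilon+\zeta$. Choose $\lambda$ between these values so that $\mathbb E\|X-Y\|^p=\varepsilon^p$.

Set $\Phi(x_a)=\lambda^p$ and $\Psi(y_a)=0$. For $x,y$ in the copies and small $t_0$,
$$\Gamma(x_a,y)\ge(\varepsilon+2\zeta)^p-(\varepsilon+\zeta)^p-Ct\ge0,\qquad \Gamma(x,y_a)\ge\zeta^p-Ct\ge t.$$
So $\Phi,\Psi$ are potentials for the whole pair, and they satisfy the bounds of Lemma 8 with constants independent of $t$ and $K$.

Take $E=\mathcal X\setminus\{x_a\}$. For $x\in E$, the inequality $\Gamma(x,y)<K\sigma$ forces $y$ into the same copy as $x$. If $p>1$, then (2) gives
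$$\theta\lesssim s^d(\sigma/t)^k\sqrt{\sigma/(tw)}=1/\Lambda_{\sigma,\sigma/\eta}(t).$$
By (3), we can choose $t$ so that $\theta\lesssim1/N$. If $p=1$, the choice $t=K\sigma$ gives $\theta\lesssim\sigma^d=1/N$. Lemmas 7 and 8 complete the proof. ∎

### A.3 Reweighting as a tolerance on potentials

Since $W_{2p}\le W_\infty$, it is enough to prove the upper bounds for finite $q$. Put $R=\operatorname{diam}(\mathcal Z)^p$ and
$$\bar c(r)=(1-p/q)\varepsilon^p+(p/q)\varepsilon^{p-q}r^q.$$
If $q=p$, then $\bar c(r)=r^p$. If $q>p$, then $\bar c(r)-r^p$ is positive except at $r=\varepsilon$, by the weighted AM–GM inequality. Its second derivative there is $p(q-p)\varepsilon^{p-2}>0$. Hence
$$\bar c(r)-r^p\ge2c_0(r-\varepsilon)^2\quad\text{for }0\le r\le\operatorname{diam}(\mathcal Z),\quad\text{if }q>p. \tag{4}$$

Let $\mathcal C$ be the set of continuous functions $f:\mathcal Z\to[-R,R]$ that vanish somewhere. Define
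$$F_f(x)=\min_{y\in\mathcal Z}\{f(y)+\|x-y\|^p\},\qquad G_f(x)=\min_{y\in\mathcal Z}\{f(y)+\eta|f(y)|+\bar c(\|x-y\|)\},$$
and let $\Delta_n=\sup_{f\in\mathcal C}(D_nF_f-DG_f)$.

**Lemma 10.** For every $D'$ with $W_q(D,D')\le\varepsilon$, there is $Q$ with $\mathrm{KL}(Q,D')\le\gamma$ and
$$W_p^p(D_n,Q)\le\varepsilon^p+R\sigma+\Delta_n.$$

*Proof.* Let $\mathcal Q$ be the set of probability measures $Q$ with $(1-\sqrt\gamma)D'\le Q\le(1+\sqrt\gamma)D'$. It is convex and weakly compact, and its members satisfy $\mathrm{KL}(Q,D')\le\chi^2(Q,D')\le\gamma$.

Kantorovich duality gives $W_p^p(D_n,Q)=\sup_f(D_nF_f-Qf)$ over continuous $f$. We may restrict to the convex set of $f$ with oscillation at most $R$. Indeed, truncating $f$ at $\min f+R$ leaves $F_f$ unchanged and does not increase $Qf$. The objective is continuous, concave in $f$ and affine in $Q$. By Sion's minimax theorem,
$$\min_{Q\in\mathcal Q}W_p^p(D_n,Q)=\sup_f\Big(D_nF_f-\max_{Q\in\mathcal Q}Qf\Big).$$

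The bracket does not change when a constant is added to $f$. So we may assume that 0 is a median of $f$ under $D'$, and then $f\in\mathcal C$ because $\mathcal Z$ is connected. Choose $g$ with $|g|\le1$, $D'g=0$ and $g=\operatorname{sign}f$ wherever $f\neq0$. For $Q=(1+\sqrt\gamma g)D'$,
$$Qf=D'(f+\sqrt\gamma|f|)\ge D'(f+\eta|f|)-R\sigma.$$
Finally, an optimal $W_q$ coupling of $D$ and $D'$ has $\mathbb E\,\bar c(\|X-Y\|)\le\varepsilon^p$. Therefore $DG_f\le D'(f+\eta|f|)+\varepsilon^p$. ∎

The term $\eta|f|$ means that large values of $f$ need only be approximated coarsely. We next show that each bounded range of values gives a class of small entropy.

### A.4 Entropy estimates

Let $\mathcal E(\mathcal F,u)$ be the logarithm of the least number of sets of sup-norm diameter at most $u$ that cover $\mathcal F$. If we take pointwise minima of one function from each of several classes, the entropy is at most the sum of their entropies.

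The next lemma is a Carl-type inequality for stable encodings, as in Cohen et al. (2022), applied to the min-plus projection used by Akian et al. (2008).

**Lemma 11.** Let $\mathcal F$ consist of functions $U\to[-B,B]$. Suppose that for each $u\in(0,B]$ there is a set $\mathcal K_u$ of at most $M(u)$ bounded functions with the following property. For all $F\in\mathcal F$ and $x_0\in U$, some $\kappa\in\mathcal K_u$ satisfies
$$F(x)-F(x_0)\le\kappa(x)-\kappa(x_0)+u\quad\text{for all }x\in U. \tag{5}$$
Then $\mathcal E(\mathcal F,2^{1-J}B)\le(\log4)\sum_{j=1}^JM(2^{-j}B)$.

*Proof.* Put $a_\kappa(F)=\sup_U(F-\kappa)$. By (5), $F\le\min_{\kappa\in\mathcal K_u}(\kappa+a_\kappa(F))\le F+u$. Hence
$$\max_\kappa|a_\kappa(F)-a_\kappa(F')|\le\|F-F'\|_\infty\le u+\max_\kappa|a_\kappa(F)-a_\kappa(F')|.$$
On a subfamily of diameter at most $4u$, each $a_\kappa$ ranges over an interval of length at most $4u$. Cutting these intervals into quarters splits the subfamily into at most $4^{M(u)}$ parts of diameter at most $2u$. Apply this with $u=B/2,B/4,\dots$ ∎

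A *block of scale $s$* is a product $U\times V\subset\mathbb B(x_*,s/4)\times\mathbb B(y_*,s/4)$ with $3s/2\le\|x_*-y_*\|\le9s/2$. On such a block, $s\le\|x-y\|\le5s$.

We use a well-separated pair decomposition (Callahan and Kosaraju, 1995). For $0<r_*\lesssim1$, the set $\mathcal Z\times\mathcal Z$ is the union of the following closed *pieces*:

- $O(r_*^{-d})$ *near* products $U\times V$, on which $\|x-y\|\le r_*$;
- $O(s^{-d})$ blocks of each scale $s=2^ir_*/4\le\operatorname{diam}(\mathcal Z)$, $i\ge0$.

Indeed, products of balls around an $(r_*/8)$-net cover the pairs at distance at most $r_*/2$. Blocks centered on an $(s/4)$-net cover the pairs at distance in $[2s,4s]$.

**Lemma 12.** Let $U\times V$ be a block of scale 1, and let $0\le\omega\le B$. Let $\mathcal F_\omega$ consist of the functions
$$x\in U\mapsto\inf_i\phi_i(\|x-y_i\|),$$
taken over nonempty families. Here $y_i\in V$, and each $\phi_i\in C^2[1,\infty)$ is nondecreasing with $|\phi_i(1)|\le B$, $|\phi_i'-1|\le\omega$ and $\phi_i''\le\omega$. Then
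$$\mathcal E(\mathcal F_\omega,u)\le C_B\,u^{-k}\big(1+\sqrt{\omega/u}\big).$$

*Proof.* The class is uniformly bounded, so we may assume $u\lesssim1$. We route all pairs through portals on a hyperplane, a device familiar from Arora (1998).

Let $\ell$ be a norm-one functional with $\ell(y_*-x_*)=\|y_*-x_*\|$, and let $\Pi$ be its level set through $(x_*+y_*)/2$. This hyperplane separates $U$ from $V$ and is at distance at least $1/2$ from both. Let $T$ be a $u^{1/\alpha}$-net of $\Pi\cap\mathbb B(x_*,5)$, with $|T|\lesssim u^{-k}$.

Given $F$ and $x_0$, choose $(\phi,y)$ from the family with $\phi(\|x_0-y\|)\le F(x_0)+u$. The segment $[x_0,y]$ has a unit direction $h$ and meets $\Pi$ at a point $z_0$. Choose $z=z_0+v\in T$ with $\|v\|\le u^{1/\alpha}$. Put $a(x)=\|x-z\|$, $a_0=a(x_0)$ and $b=\|z-y\|$. Both parts of the segment have length at least $1/2$, so Assumption 1(i) gives
$$a_0+b\le\|x_0-y\|-1+\tfrac12\big(\|h+2v\|+\|h-2v\|\big)\le\|x_0-y\|+Cu.$$
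Let $\lambda=\phi'(a_0+b)$. By monotonicity and Taylor's theorem,
$$F(x)\le\phi(a(x)+b)\le F(x_0)+Cu+\lambda(a(x)-a_0)+\tfrac\omega2(a(x)-a_0)^2. \tag{6}$$

If $\omega=0$, take $\kappa=a$. Otherwise take $\kappa=a+\omega(a-\mu)^2$. Here $\mu$ is the number $a_0-(\lambda-1)/(2\omega)\in[-6,6]$, rounded toward zero to a multiple of $\sqrt{u/\omega}$. Then
$$\kappa(x)-\kappa(x_0)\ge\lambda(a-a_0)-2\sqrt{u\omega}\,|a-a_0|+\omega(a-a_0)^2\ge\lambda(a-a_0)+\tfrac\omega2(a-a_0)^2-2u.$$
Together with (6), this gives (5) with error $O(u)$, using $O(u^{-k}(1+\sqrt{\omega/u}))$ functions $\kappa$. Rescale $u$ and sum the geometric series in Lemma 11. ∎

**Proposition 13.** Let $0<w,\delta\lesssim1$. There is a uniformly bounded class $\mathcal H(w,\delta)$ of Borel functions on $\mathcal Z$ with two properties.

First, for every nonempty $A\subset\mathcal Z$ and every $f:A\to[-w,w]$, some $H$ in the class satisfies
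$$\inf_{y\in A}\{f(y)+\|x-y\|^p\}\le H(x)\le\inf_{y\in A}\{f(y)+\bar c(\|x-y\|)\}+\delta\quad\text{for all }x. \tag{7}$$
Second, for $u\ge\delta$,
$$\mathcal E(\mathcal H(w,\delta),u)\lesssim\begin{cases}u^{-k},&1=p<q,\\ u^{-k}(1+w/\sqrt\delta),&1<p<q,\\ u^{-m}(1+w/u)^\beta,&p=q.\end{cases}$$
The last bound has an extra factor $\log(2+1/u)$ if $\alpha<p\le\alpha d/(d-1)$.

*Proof.* By uniform boundedness, only $u\lesssim1$ matters.

**Case $q>p$.** Use the decomposition with $r_*^p=\bar c(0)>0$, which has $O(1)$ pieces. On each piece $U\times V$ with $A\cap V\ne\emptyset$, we build a function on $U$ that satisfies (7) with $A\cap V$ in place of $A$. We extend it by $+\infty$ and let $H$ be the minimum over pieces. Recording which pieces occur costs $O(1)$ entropy.

On a near piece, use the constant $\inf_{A\cap V}f+r_*^p$. It is valid because $\|x-y\|^p\le r_*^p\le\bar c(\|x-y\|)$ there. These constants have entropy $O(\log(2+1/u))$.

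On a block with $p=1$, use $\inf_{y\in A\cap V}\{f(y)+\|x-y\|\}$. After rescaling, Lemma 12 applies with $\omega=0$.

On a block with $p>1$, let $\psi(r)=(r^p+\bar c(r))/2$, which is increasing. Let $h=c\sqrt\delta$ and write
$$f(y)=i(y)h+\psi'(\varepsilon)g(y),\qquad i(y)\in\mathbb Z,\quad 0\le g(y)<h/\psi'(\varepsilon).$$
The distances $r$ on the block are bounded away from zero. If $c$ is small, Taylor's theorem and the AM–GM inequality give
$$|\psi(r+g)-\psi(r)-\psi'(\varepsilon)g|\le C(g|r-\varepsilon|+g^2)\le c_0(r-\varepsilon)^2+\delta/2.$$
By (4), it follows that
$$f(y)+r^p\le i(y)h+\psi(r+g(y))+\delta/2\le f(y)+\bar c(r)+\delta.$$
We may therefore use the function
$$\frac\delta2+\min_i\Big[ih+\psi\Big(\inf_{y\in A\cap V:\ i(y)=i}\{\|x-y\|+g(y)\}\Big)\Big].$$
There are $O(1+w/\sqrt\delta)$ possible values of $i$. Each costs one bit to record whether it occurs, and entropy $O(u^{-k})$ by Lemma 12 with $\omega=0$.

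**Case $q=p\le\alpha$.** Let $H$ be the left side of (7). Here $m=d/p$ and $\beta=0$. This is the rate of Manole and Niles-Weed (2024), and we include a short argument. For all $h,v$,
$$\|h+v\|^p+\|h-v\|^p\le2\|h\|^p+C\|v\|^p.$$
This is immediate if $\|v\|\ge\|h\|/2$. Otherwise normalize $\|h\|=1$, and combine Assumption 1(i) with the bound $(1+t)^p\le1+pt+Ct^2$ for $|t|\le1/2$.

Given $x_0$, choose $y$ that attains $H(x_0)$ up to $u$. From a fixed $u^{1/p}$-net of $\mathcal Z$, choose the point $z$ nearest to $(x_0+y)/2$, and put $\kappa(x)=2^{p-1}\|x-z\|^p$. Then
$$H(x)\le f(y)+\kappa(x)+\kappa(y),\qquad \kappa(x_0)+\kappa(y)\le\|x_0-y\|^p+Cu.$$
So (5) holds with error $O(u)$, and Lemma 11 gives entropy $O(u^{-d/p})$.

**Case $q=p>\alpha$.** Again let $H$ be the left side of (7). The class grows with $w$, so we may assume $w\ge u$. Use the decomposition with $r_*=u^{1/p}$.

For each of its $O(u^{-d/p})$ pieces, record $f_V=\inf_{A\cap V}f$ to accuracy $u$, or record that $A\cap V$ is empty. This determines the contribution of each near piece up to $O(u)$.

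On a block of scale $s$, put $t=s^p$ and $g(y)=(f(y)-f_V)/t$. Points with $g(y)>5^p$ do not affect the infimum, and we discard them. The contribution of the block is
$$f_V+t\Big(\inf_y\phi_{g(y)}(\|x-y\|/s)\Big)^p,\qquad \phi_g(r)=(r^p+g)^{1/p}.$$
For $r\ge1$, we have $1-g\le\phi_g'\le1$ and $\phi_g''\le pg$. So Lemma 12 applies with $\omega=p\min(2w/t,5^p)$, and we use it at accuracy $u/t$. Summing over all pieces, the entropy at accuracy $O(u)$ is at most a constant times
$$u^{-d/p}\log(2+w/u)+\sum_t\Lambda_{u,w}(t),$$
where $t$ runs through a geometric sequence in $[cu,C]$.

If $p>\alpha d/(d-1)$, then $d/p<k$. The terms of the sum increase geometrically, and the total is $O(u^{-k}\sqrt{w/u})$. In the remaining window, the sum has $O(\log(2+1/u))$ terms, and (3) gives the claim. ∎

### A.5 Proofs of the upper bounds in Theorems 3 and 5

Let $N$ be as in the relevant theorem, including the logarithm in the window of Theorem 5. Set
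$$\delta_j=2^j\sigma,\qquad w_j=6\delta_j/\eta,\qquad 0\le j\le J,$$
where $J\ge0$ is the least index with $w_J\ge R$. All $w_j$ and $\delta_j$ are $O(1)$. In each case, Proposition 13 gives
$$\mathcal E(\mathcal H(w_j,\delta_j),u)\lesssim N(\sigma/u)^{k-1/2}\quad\text{for }u\ge\delta_j. \tag{8}$$
For $1<p<q$, this uses $w_j/\sqrt{\delta_j}\le6\sqrt u/\eta$. For $p=q$, it uses $w_j/u\le6/\eta$ and $m\ge k$.

**A finite class between $F_f$ and $G_f$.** Take an optimal cover of $\mathcal H(w_j,\delta_j)$ by sets of diameter at most $\delta_j$. Choose one member of the class from each set, add $\delta_j$ to it, and call the resulting finite class $\mathcal H_j$. Let
$$\mathcal H=\Big\{\min_{0\le j\le J}H_j:\ H_j\in\mathcal H_j\Big\}.$$

For $f\in\mathcal C$, the sets $A_j=\{|f|\le w_j\}$ are nonempty, and $A_J=\mathcal Z$. By (7), there are $H_j\in\mathcal H_j$ with
$$F_f(x)\le H_j(x)\le\inf_{y\in A_j}\{f(y)+\bar c(\|x-y\|)\}+3\delta_j.$$
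Given $x$, let $y$ attain $G_f(x)$, and let $j$ be the least index with $y\in A_j$. If $j=0$, then $3\delta_j=3\sigma$. If $j\ge1$, then $3\delta_j=\eta w_{j-1}<\eta|f(y)|$. Hence
$$F_f\le\min_jH_j\le G_f+3\sigma,\qquad\text{and so}\qquad \Delta_n\le3\sigma+\max_{H\in\mathcal H}(D_n-D)H.$$

**Chaining.** Fix $u\ge\sigma$. For the indices with $\delta_j\le u$, we use (8). For the others, we use $\log|\mathcal H_j|\lesssim N2^{-j(k-1/2)}$, which sums geometrically. Since $k\ge3$,
$$\mathcal E(\mathcal H,u)\lesssim N(\sigma/u)^{5/2}\big(1+\log(u/\sigma)\big).$$
Symmetrization and Dudley's entropy integral (Wainwright, 2019, Chapter 5) give
$$\mathbb E\max_{H\in\mathcal H}(D_n-D)H\lesssim\sigma+\frac1{\sqrt n}\int_\sigma^\infty\sqrt{\mathcal E(\mathcal H,u)}\,du\lesssim\sigma\Big(1+\sqrt{N/n}\Big).$$
Thus $\mathbb E\Delta_n\le C\sigma$ for $n\ge N$.

**Concentration.** Each $F_f$ has oscillation at most $R$, so changing one sample changes $\Delta_n$ by at most $R/n$. By McDiarmid's inequality, $\Delta_n\le(C+1)\sigma$ with probability at least $1-e^{-2n\sigma^2/R^2}$.

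On this event, Lemma 10 provides, for every $D'$ with $W_q(D,D')\le\varepsilon$, a measure $Q$ with
$$\mathrm{KL}(Q,D')\le\gamma,\qquad W_p^p(D_n,Q)\le\varepsilon^p+C'\sigma\le(\varepsilon+C''\sigma)^p.$$
Finally, replace $\sigma$ by $\sigma/C''$, which changes $N$ by at most a constant factor. By Lemma 7, $\mathrm{Cert}_q$ holds with probability at least $1-e^{-cn\sigma^2}$ whenever $n\ge CN$. ∎
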